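\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amscd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Linear dependence and conditioning of the GFEM]
{Linear dependence and conditioning of generalized finite elements with Lagrange partitions of unity of any degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65N30, 65F08, 13F55}
\keywords{generalized finite elements, linear dependence, face ring, preconditioning, auxiliary space}

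\begin{abstract}
We find the exact number of linear dependencies among the shape functions of a Generalized Finite Element Method (GFEM) on a simplicial mesh in $\R^d$, for Lagrange partitions of unity of any degree and any finite family of analytic enrichments used throughout a Lipschitz polyhedron. This number is determined by the syzygies of the enrichments, the face numbers of the mesh and the Betti numbers of the domain.

We then take a partition of unity of degree $k$, all polynomials of a fixed degree $p$ as enrichments, quasi-uniform meshes and natural boundary conditions. For $k\ge2$ the effective condition number of the stiffness matrix has exact order $h^{-2}$ for every $p$, and scalar piecewise linear problems give a uniform auxiliary space preconditioner. The GFEM space is the full Lagrange space if $k\ge d$, and it has no $L_2$-stable local basis if $k<d$.
\end{abstract}

\maketitle

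\section{Introduction}

The shape functions of the GFEM are products of a finite element partition of unity with enrichment functions~\cite{MB,SBC}. It has been known for more than 25 years that these products can be linearly dependent, or nearly so. The usual remedies perturb the matrix or modify the space~\cite{BB,SBC}. For polynomial enrichment, rank deficiencies were computed numerically in~\cite{TYT} and counted on plane meshes in~\cite{An}. Dependencies among crack tip shape functions were noted in~\cite{LPRS}. The analysis closest to ours is that of Cho and Zikatanov~\cite{CZ} and of Brannick and Cho~\cite{BC}, who treat hat functions with linear enrichment. In that case the kernel is the space of rigid motions, and the enriched part of the stiffness matrix is spectrally equivalent to linear elasticity.

In this paper we identify the mechanism behind this equivalence and apply it to partitions of unity of every degree. Our first result, Theorem~\ref{thm:rank}, is an exact formula for the rank deficiency on any simplicial mesh. It holds for arbitrary analytic enrichments, provided that they are all used on one common Lipschitz polyhedron. In particular, the rank never depends on the positions of the vertices. There can also be dependencies that are caused by the holes of the domain.

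The other results concern a partition of unity of degree $k$ and enrichment by all polynomials of degree $p$, on quasi-uniform meshes and with natural boundary conditions. Constants may depend on $k$ and $p$. The role of elasticity is now played by the exterior derivative on $(k-1)$-forms with values in the space $\cP_p^-\Lambda^k$ of~\cite{AFW} (Theorem~\ref{thm:equiv}). With hat functions, an elementary example shows that the effective condition number of the stiffness matrix is at least of order $h^{-2p}$. We prove that it has order $h^{-2}$ for every $p$ as soon as $k\ge2$, and in that range we construct a uniform preconditioner from scalar linear finite element problems (Theorem~\ref{thm:prec}). Theorem~\ref{thm:mass} determines the conditioning of the mass matrix for $k\ge2$, and decides for every $k$ whether the GFEM space has an $L_2$-stable local basis.

Our starting point is Billera's identification of Lagrange elements with the face ring of the mesh~\cite{Bi}. We combine it with Reisner's theorem~\cite{Re} and with a covering by stars, which is the partition complex of~\cite{AY}. For linear enrichment our rank formula is equivalent to Schenzel's formula~\cite{Sc}. The link between face rings and rigidity is developed in~\cite{Lee,TW}. In the estimates we use the elimination procedure of Bernstein--Gelfand--Gelfand (BGG) sequences~\cite{AH,CH}, and the preconditioner is modeled on that of Hiptmair and Xu~\cite{HX}.

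Section 2 fixes the notation, and Section 3 contains the rank formula. The spectral equivalence is proved in Section 4 and is applied to preconditioning in Section 5. Section 6 gives examples.

\section{Generalized finite elements}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz polyhedron. Let $\cT$ be a conforming simplicial mesh of $\Omega$, regarded as a simplicial complex, with vertices $x_i$ and hat functions $\phi_i$. Its $d$-simplices $T$ are called elements. Let $\Gamma\subset\partial\Omega$ be either empty or a subcomplex that is a $(d-1)$-manifold, possibly with boundary.

We write $\cP_j$ for the polynomials of degree at most $j$, with $\cP_j=0$ if $j<0$, and $V_j$ for the continuous piecewise $\cP_j$ functions that vanish on $\Gamma$. If $f_l$ is the number of $l$-simplices not contained in $\Gamma$, then
\[
\dim V_j=\sum_{l=0}^d\binom{j-1}{l}f_l,\qquad j\ge1 .
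\]
The Betti numbers are $b_l=\dim H^l(\overline\Omega,\Gamma;\R)$.

Let $\psi_1,\dots,\psi_m$ be real analytic functions on $\Omega$, scalar or vector valued. We multiply $\psi_\nu$ by the Lagrange basis functions of a degree $k_\nu\ge1$, which may vary with $\nu$. The GFEM space $V^G$ is thus the range of the map
\[
\Pi v=\sum_{\nu=1}^m v_\nu\psi_\nu,\qquad v\in W:=V_{k_1}\times\dots\times V_{k_m},
\]
and $\ker\Pi$ is the space of linear dependencies among the shape functions. The set $\Gamma$ allows for local enrichment. Indeed, suppose that $\Omega$ is the enriched zone of a larger mesh, that $\Gamma$ is its interface with the rest, and that $\psi_1=1$. In any dependency the standard finite element part vanishes outside $\Omega$, hence on $\Gamma$, so the dependencies again form $\ker\Pi$.

By the \emph{polynomial case} we mean that all $k_\nu$ equal $k$ and that the $\psi_\nu$ form a basis of $\cP_p$, $p\ge1$. Let $N_a$ be the Lagrange basis function of degree $k$ at the node $x_a$. Then $W=V_k\otimes\cP_p$ consists of the functions $q(x,y)=\sum_aN_a(x)q_a(y)$, and $(\Pi q)(x)=q(x,x)$.

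In Sections 4 and 5 we consider the polynomial case with $\Gamma=\emptyset$, on shape regular and quasi-uniform meshes of size $h$. The constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on $\Omega$, $k$, $p$ and the regularity constants of the mesh. We write $\|\cdot\|_t$ for the norm of $H^t(\Omega)$. The mass matrix $\mathbf M$ and the stiffness matrix $\mathbf A$ are the Gram matrices, in $L_2(\Omega)$ and $H^1(\Omega)$, of the shape functions
\[
N_a(x)\Big(\frac{x-x_a}{h}\Big)^{\alpha},\qquad |\alpha|\le p .
\]
The effective condition number $\kappa$ is the ratio of the largest eigenvalue to the smallest nonzero eigenvalue $\lambda_{\min}$. If $\mathbf q$ is the coefficient vector of $q\in W$, we put $\|q\|^2=h^d|\mathbf q|^2$. By scaling, the largest eigenvalues of $\mathbf M$ and $\mathbf A$ have orders $h^d$ and $h^{d-2}$. Therefore
\begin{equation}\label{eq:kappa}
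\kappa(\mathbf M)\eqsim\max_{\Pi q\ne0}\frac{\dist(q,\ker\Pi)^2}{\|\Pi q\|_0^2},
\qquad
\kappa(\mathbf A)\eqsim\max_{\Pi q\ne0}\frac{\dist(q,\ker\Pi)^2}{h^2\|\Pi q\|_1^2}.
\end{equation}

\section{Linear dependence}

Let $S=\R[t_0,\dots,t_d]$. We identify its homogeneous part $S_j$ with $\cP_j$ by putting $t=\hat x:=(1,x)$. As usual, $S(j)$ is the graded module whose part of degree $n$ is $S_{j+n}$. The polynomial relations among the enrichments,
\[
Z_n=\Big\{g\in\prod_\nu\cP_{k_\nu+n}:\ \sum_\nu g_\nu\psi_\nu=0\ \text{ in }\Omega\Big\},\qquad n\in\mathbb Z,
\]
form a graded submodule $Z$ of $F_{-1}=\bigoplus_\nu S(k_\nu)$. It has a finite minimal graded free resolution
\begin{equation}\label{eq:res}
\cdots\to F_1\to F_0\to Z\to0,\qquad F_i=\bigoplus_jS(j)^{\beta_{ij}} .
\end{equation}
The numbers $\beta_{0j}$ count the generating relations, the numbers $\beta_{1j}$ count the relations among these, and so on. They do not involve the mesh.

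The face ring $\R[\Delta]$ of a subcomplex $\Delta\subset\cT$ has as a basis the formal monomials $\phi^\alpha=\prod_i\phi_i^{\alpha_i}$ whose support is empty or is the vertex set of a simplex of $\Delta$. All other monomials are zero. Its part of degree $j\ge1$ is the Lagrange space of degree $j$ on $\Delta$, written in the Bernstein basis~\cite{Bi}. We make $\R[\Delta]$ an $S$-module by letting $t$ act as $\sum_i\phi_i\hat x_i$. Since this sum equals $\hat x$ as a function, the action is ordinary multiplication by polynomials.

For a nonempty simplex $\sigma$, let $\st\sigma=\{\tau:\sigma\cup\tau\in\cT\}$ be its closed star, and let $\st_\Gamma\sigma$ be its star in $\Gamma$, which is void if $\sigma\not\subset\Gamma$. Let $R_\sigma$ be the kernel of the restriction $\R[\st\sigma]\to\R[\st_\Gamma\sigma]$. Thus $R_\sigma=\R[\st\sigma]$ if $\sigma\not\subset\Gamma$.

\begin{lemma}\label{lem:free}
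Each $R_\sigma$ is a free $S$-module. This remains true if the abstract complex is kept and the points $x_i$ are moved in any way that leaves the elements of $\st\sigma$ nondegenerate.
\end{lemma}

\begin{proof}
By Reisner's theorem, the face ring of a star in a triangulated manifold with boundary is Cohen--Macaulay; see~\cite{Re} and~\cite[Section 3]{AY}. The vectors $\hat x_i$ at the vertices of each element form a basis of $\R^{d+1}$, so $t_0,\dots,t_d$ is a linear system of parameters~\cite[Section III.2]{St}. A graded Cohen--Macaulay ring is a finite free module over the polynomial ring in such a system. Hence $\R[\st\sigma]$ is free.

If $\sigma\subset\Gamma$, the quotient $\R[\st_\Gamma\sigma]$ is Cohen--Macaulay of Krull dimension $d$. By the Auslander--Buchsbaum formula it has projective dimension one over $S$, so the kernel $R_\sigma$ is free.
\end{proof}

\begin{theorem}\label{thm:rank}
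Let $\Omega$, $\Gamma$, the analytic enrichments $\psi_\nu$ and the degrees $k_\nu\ge1$ be as in Section 2. On every conforming simplicial mesh,
\begin{equation}\label{eq:rank}
\dim\ker\Pi=\sum_{i\ge0}\sum_{j\ge1}(-1)^i\beta_{ij}\dim V_j
+\sum_{i\ge0}\beta_{i0}\sum_{l=0}^i(-1)^{i-l}b_l .
\end{equation}
The evident dependencies $wg$, with $w\in V_j$, $g\in Z_{-j}$ and $j\ge0$, span a subspace of $\ker\Pi$ of codimension $\sum_{i\ge1}\beta_{i0}b_i$.
\end{theorem}

\begin{proof}
\emph{Step 1: stars.} Let $M=F_{-1}/Z$. This module is torsion free, because the product of a nonzero polynomial and a nonzero continuous function is nonzero. Restriction to the elements gives an injection $R_\sigma\to\prod_{T\supset\sigma}S$. We claim that the induced map
\[
R_\sigma\otimes_SM\to\prod_{T\supset\sigma}M
\]
is also injective. It is injective after tensoring with the fraction field of $S$, so its kernel consists of torsion elements. But $R_\sigma\otimes_SM$ is torsion free by Lemma~\ref{lem:free}, and the claim follows.

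Taking parts of degree zero, define a cochain complex by
\[
U^n_\sigma=(R_\sigma\otimes_SF_{-n})_0\quad(n\le1),\qquad U^2_\sigma=\prod_{T\supset\sigma}M_0 .
\]
Its differentials are induced by~\eqref{eq:res}, by the inclusion $Z\subset F_{-1}$, and by restriction to the elements. By the freeness of $R_\sigma$ and the claim, $U_\sigma$ is exact in all degrees $n\le1$.

For $i\ge0$ we have $U_\sigma^{-i}=\bigoplus_{j\ge0}(R_\sigma)_j^{\beta_{ij}}$. Let $U_\sigma'$ consist of the summands with $j\ge1$, together with $U^1_\sigma$ and $U^2_\sigma$. Since~\eqref{eq:res} is minimal, the differential maps all of $U_\sigma$ into $U'_\sigma$. Hence $U'_\sigma$ is a subcomplex. The quotient $U''_\sigma$ has zero differential and equals $(R_\sigma)_0^{\beta_{i0}}$ in degree $-i$.

\emph{Step 2: gluing.} If $\sigma'\subset\sigma$, then $\st\sigma\subset\st\sigma'$, and there is a restriction map $U_{\sigma'}\to U_\sigma$. For any family with such maps put
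\[
\check C^l(U)=\prod_{\dim\sigma=l}U_\sigma,\qquad 0\le l\le d,
\]
and let $\check\delta:\check C^l\to\check C^{l+1}$ be the alternating sum of the restrictions.

For the family $(R_\sigma)_j$ this complex splits according to monomials. A monomial with support $\tau$ contributes the simplicial cochain complex of the pair $(\st\tau,\st_\Gamma\tau)$. Stars of nonempty simplices are cones. So for $j\ge1$ the cohomology is $V_j$, in degree $l=0$. For $j=0$ it is $H^l(\overline\Omega,\Gamma)$. For the family $U^2_\sigma$, each element contributes the cochain complex of a simplex, and the cohomology is $\prod_TM_0$, in degree zero.

Now consider the total complexes of the double complexes $\check C(U')$, $\check C(U)$ and $\check C(U'')$. The first has the same cohomology $\mathcal H^n$ as
\begin{equation}\label{eq:global}
\cdots\to\bigoplus_{j\ge1}V_j^{\beta_{1j}}\to\bigoplus_{j\ge1}V_j^{\beta_{0j}}\to W\to\prod_TM_0 ,
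\end{equation}
where $W$ is placed in degree $1$. The second has no cohomology in degrees $n\le1$, by Step 1. The third has cohomology $\bigoplus_iH^{n+i}(\overline\Omega,\Gamma)^{\beta_{i0}}$ in degree $n$. The connecting maps of the long exact sequence are therefore isomorphisms
\begin{equation}\label{eq:conn}
\bigoplus_{i\ge0}H^{n-1+i}(\overline\Omega,\Gamma)^{\beta_{i0}}\cong\mathcal H^n,\qquad n\le1 .
\end{equation}

\emph{Step 3: counting.} By analyticity, a polynomial relation among the $\psi_\nu$ that holds on one element holds in $\Omega$. So the kernel of the last map in~\eqref{eq:global} is $\ker\Pi$. End the complex with this kernel and take its Euler characteristic. By~\eqref{eq:conn}, the result is~\eqref{eq:rank}.

Finally, $\mathcal H^1$ is the quotient of $\ker\Pi$ by the span of the products $wg$ with $j\ge1$. For $n=1$, the summand $i=0$ in~\eqref{eq:conn} is mapped onto the classes of the products with $j=0$. The remaining summands give the stated codimension.
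\end{proof}

The proof uses the shape of $\Omega$ only through its connectedness and the fact that the abstract complexes $\cT$ and $\Gamma$ are manifolds. It therefore applies as well to a connected domain slit along mesh faces, if the complexes obtained by doubling the slit are simplicial manifolds.

\subsection{Polynomial enrichment}
Write $\iota_v$ for contraction with a vector $v$. Let $\cL^j$ be the space of $j$-forms $\omega(\hat y)$ on $\R^{d+1}$ whose coefficients are homogeneous polynomials of degree $p$ and which satisfy $\iota_{\hat y}\omega=0$. If $\omega=\dd y_0\wedge a+b$, where $a$ and $b$ do not contain $\dd y_0$, this condition says that $y_0a=-\iota_yb$. Hence pullback to $y_0=1$ identifies $\cL^j$ with
\[
\cP_p^-\Lambda^j=\{b\in\cP_p\Lambda^j(\R^d):\ \iota_yb\in\cP_p\Lambda^{j-1}(\R^d)\},
\]
and under this identification $\iota_{\hat x}$ becomes $\iota_{x-y}$. By~\cite{AFW},
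\[
\ell_j:=\dim\cL^j=\binom{p+d}{p+j}\binom{p+j-1}{j}.
\]
Here $\cL^0=\cP_p$, $\cL^1$ is the N\'ed\'elec space of the first kind, and $\cL^j=0$ for $j>d$. For $p=1$, $\cL^1$ is the space of rigid motions.

We use the following theorem of Buchsbaum and Eisenbud~\cite{BE}. The complex
\begin{equation}\label{eq:BE}
0\to S(-p-d)\otimes\cL^d\xrightarrow{\iota_t}\cdots\xrightarrow{\iota_t}S(-p)\otimes\cL^0\to S,
\end{equation}
whose last map is multiplication, is exact. It is the minimal resolution of the ideal $(t_0,\dots,t_d)^p$. In the polynomial case we thus have $F_i=S(k-1-i)\otimes\cL^{i+1}$, and Theorem~\ref{thm:rank} takes the following form.

\begin{corollary}\label{cor:poly}
In the polynomial case,
\[
\dim\ker\Pi=\sum_{j=1}^{k-1}(-1)^{j-1}\ell_j\dim V_{k-j}+\ell_k\sum_{l=0}^{k-1}(-1)^{k-1-l}b_l .
\]
\end{corollary}

\section{Spectral equivalence}

In this section and the next we are in the polynomial case, with $\Gamma=\emptyset$ and a quasi-uniform mesh. Put $\cL=\cL^k$ and
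\[
X^j=V_{j+1}\otimes\cL^{k-1-j}\quad(0\le j\le k-1),\qquad X^k=V_{k+p},
\]
so that $X^{k-1}=W$. Spaces with negative index are zero. Let $\iota:X^j\to X^{j+1}$ be $\iota_{\hat x}$ for $j<k-1$, and $\Pi$ for $j=k-1$. Let $(C^j,\delta)$ be the simplicial cochain complex of $\cT$ with values in $\cL$.

For a simplex $\sigma=(i_0<\dots<i_j)$ write $\phi_\sigma=\phi_{i_0}\cdots\phi_{i_j}$ and $\iota_\sigma=\iota_{\hat x_{i_0}}\cdots\iota_{\hat x_{i_j}}$. Define $G:C^j\to X^j$ by
\begin{align*}
Gc&=\sum_{\dim\sigma=j}\phi_\sigma\,\iota_\sigma c_\sigma &&(j<k),\\
Gc&=\frac{(-1)^k}{p+k}\sum_{\dim\sigma=k}\phi_\sigma\,(\iota_\sigma\dd_{\hat y}c_\sigma)\big|_{\hat y=\hat x}&&(j=k).
\end{align*}
The following diagram commutes:
\[
\begin{CD}
C^0@>\delta>>\cdots@>\delta>>C^{k-1}@>\delta>>C^k\\
@VGVV@.@VGVV@VGVV\\
X^0@>\iota>>\cdots@>\iota>>W@>\Pi>>V_{k+p}
\end{CD}
\]
Indeed, $\iota_{\hat x}=\sum_i\phi_i\iota_{\hat x_i}$. The product $\iota_{\hat x_i}\iota_\sigma$ vanishes if $i\in\sigma$, and otherwise it is $\iota_{\sigma\cup i}$ times the incidence sign. For the last square we first insert Euler's identity $(p+k)c_\sigma=\iota_{\hat y}\dd_{\hat y}c_\sigma$. When $k=p=1$ we have $\Pi Gc=-\sum_i\phi_i\langle c_i(x_i),x-x_i\rangle$, which is the map of~\cite{BC,CZ} up to scaling.

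Next we introduce norms. Given $b\in\cL^j$ and a point $x$, write $b=\sum_mb_m(y-x)$, where $b_m$ has homogeneous coefficients of degree $m$, and put
\[
|b|_x^2=\sum_{m=0}^ph^{2(m+j)}|b_m|^2 .
\]
The substitution $y\mapsto(y-x)/h$ turns this into a fixed Euclidean norm, and $|b|_x\eqsim|b|_{x'}$ if $|x-x'|\lesssim h$.

Each space in the diagram is a direct sum of parts indexed by the simplices $\tau$. In $C^j$ the part is the value on $\tau$, and in $X^j$ it consists of the Bernstein monomials with support $\tau$. We measure the coefficients of this part in $|\cdot|_{x_\tau}$, where $x_\tau$ is the barycenter, and we let $\|\cdot\|^2$ be $h^d$ times the sum of their squares. This norm is uniformly equivalent to $\|\cdot\|_0$ on $X^k$, and to the norm of Section 2 on $W$.

An operator is called \emph{local} if its blocks are uniformly bounded and vanish between simplices more than $Ch$ apart. Local operators are uniformly bounded, and a product of boundedly many of them is local. The operators $\delta$, $\iota$ and $G$ commute with affine changes of variables, so they are local.

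\begin{theorem}\label{thm:equiv}
For all $k,p\ge1$ there are local operators $\Phi:X^j\to C^j$, $K_1:X^j\to X^{j-1}$ and $K_2:C^{j+1}\to C^j$, $j\le k$, such that for $q\in W$ and $z\in C^k$,
\begin{align}
\Phi\Pi q&=\delta\Phi q,\label{eq:h1}\\
q&=G\Phi q+\iota K_1q+K_1\Pi q,\label{eq:h2}\\
\Phi Gz&=z+\delta K_2z+K_2\delta z.\label{eq:h3}
\end{align}
In particular,
\begin{equation}\label{eq:equiv}
\|\Pi q\|_0\eqsim\min\big\{\|\delta c\|+\|r\|:\ c\in C^{k-1},\ r\in W,\ q-Gc-r\in\ker\Pi\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the mapping cone
\[
Y^j=C^{j+1}\oplus X^j\quad(-1\le j\le k),\qquad D(c,q)=(-\delta c,\,Gc+\iota q).
\]
We call a family of maps $K:Y^j\to Y^{j-1}$, $j\le k$, a \emph{contraction} if $DK+KD=\id$ in degrees $j\le k-1$. It suffices to find a local contraction. Indeed, write the first component of $K(c,q)$ as $K_2c+\Phi q$, and the second component of $K(0,q)$ as $K_1q$. Applying $DK+KD=\id$ to $(0,q)$ and $(z,0)$ gives \eqref{eq:h1}--\eqref{eq:h3}. The choice $c=\Phi q$, $r=K_1\Pi q$ then proves one half of~\eqref{eq:equiv}. The other half follows from $\Pi q=G\delta c+\Pi r$.

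\emph{Step 1: stars.} The operator $D$ maps the part indexed by $\tau$ into parts indexed by simplices that contain $\tau$. Hence the parts with $\tau\in\st\sigma$ form a quotient complex $Y_\sigma$, and $X_\sigma$, $C_\sigma$ are defined in the same way. Tensor~\eqref{eq:BE} with the free module $R_\sigma$ and take the part of degree $k+p$. We obtain the exact sequence
\[
0\to\cL\xrightarrow{\iota_{\hat x}}X^0_\sigma\to\dots\to X^{k-1}_\sigma\to X^k_\sigma .
\]
The cohomology of $C_\sigma$ consists of the constant $0$-cochains, on which $G$ equals $\iota_{\hat x}$. It follows that $Y_\sigma$ is exact in degrees $j\le k-1$. So the Moore--Penrose inverses $K_\sigma$ of $D$ form a contraction of $Y_\sigma$.

These inverses are uniformly bounded. After translation and scaling, $\st\sigma$ is one of finitely many abstract complexes, and its vertex coordinates lie in a compact set on which all elements are nondegenerate. On that set $D$ is continuous. Its rank in each degree is constant, because by Lemma~\ref{lem:free} exactness holds at every point of the set. Hence $K_\sigma$ is continuous there, and so bounded.

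\emph{Step 2: gluing.} Form $\check C^l=\check C^l(Y)$ as in Section 3, and let $\check N^l$ be the kernel of $\check\delta$ on $\check C^l$. Since $\tau\in\st\sigma$ if and only if $\sigma\in\st\tau$, the complex $(\check C,\check\delta)$ is a direct sum of simplicial cochain complexes of the cones $\st\tau$. Thus $\check N^0\cong Y$ by local operators. Inserting a fixed vertex of $\tau$ into $\sigma$ defines a local operator $\check h:\check C^{l+1}\to\check C^l$ with $\check\delta\check h=\id$ on $\check N^{l+1}$.

We construct a local contraction of $(\check N^l,D)$ by downward induction, starting from $\check N^{d+1}=0$. Let $K'$ be a local contraction of $\check N^{l+1}$. In degrees $j\le k-1$ put
\[
s=D\check hK'+\check hK'D:\check N^{l+1}\to\check C^l,\qquad \pi=\id-s\check\delta .
\]
Since $\check\delta$ commutes with $D$, we have $\check\delta s=DK'+K'D=\id$. Also $Ds=D\check hK'D=sD$ in degrees $j\le k-2$. Hence $\pi$ is a local projection of $\check C^l$ onto $\check N^l$ that commutes with $D$. Put $\check K=\prod_\sigma K_\sigma$. For $y\in\check N^l$ of degree at most $k-1$,
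\[
D\pi\check Ky+\pi\check KDy=\pi(D\check K+\check KD)y=y .
\]
So $\pi\check K$ is a local contraction of $\check N^l$. The case $l=0$ completes the proof.
\end{proof}

\section{Preconditioning for the GFEM}

By~\eqref{eq:equiv}, it remains to study $\delta:C^{k-1}\to C^k$. We compare it with the exterior derivative $\dd$, in the variable $x\in\Omega$, of forms with values in $\cL$.

\subsection{Regular potentials}
Let $\cL_m$ be the part of $\cL=\cP_p^-\Lambda^k$ with homogeneous coefficients of degree $m$, written in the variable $z=y-x$. For $m\le p-1$ it contains all $k$-forms of that degree, while $\cL_p$ is defined by $\iota_zb=0$. An $\cL$-valued $j$-form $\alpha$ has \emph{components} $\alpha_m(x)\in\Lambda^j\otimes\cL_m$, defined by $\alpha(x)=\sum_m\alpha_m(x)(y-x)$. The chain rule gives
\begin{equation}\label{eq:twist}
(\dd\alpha)_m=\dd\alpha_m-\partial\alpha_{m+1},\qquad\partial=\sum_i\dd x_i\wedge\frac{\partial}{\partial z_i}.
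\end{equation}
We call $\alpha$ \emph{reduced} if $\alpha_m=0$ for all $m\le p-2$.

\begin{lemma}\label{lem:alg}
{\rm(a)} Let $\alpha$ be a $j$-form, $j\ge1$, such that $\dd\alpha$ is reduced. Then there is a $(j-1)$-form $\gamma$ such that $\alpha-\dd\gamma$ is reduced. Here $\gamma_0=\gamma_p=0$, and for $m\le p-2$ the component $\gamma_{m+1}$ is a fixed linear combination of the derivatives of order $m-l$ of $\alpha_l$, $l\le m$.

{\rm(b)} The operator $\partial$ is injective on $\Lambda^k\otimes\cL_p$.
\end{lemma}

\begin{proof}
(a) Suppose that $m\le p-2$ and $\alpha_l=0$ for $l<m$. Then $\partial\alpha_m=0$, trivially if $m=0$ and by~\eqref{eq:twist} otherwise. The polynomial Poincar\'e lemma gives $\alpha_m=-\partial\gamma_{m+1}$, where $\gamma_{m+1}\in\Lambda^{j-1}\otimes\cL_{m+1}$ is a fixed linear function of $\alpha_m$. Subtracting the derivative of the form with this single component removes $\alpha_m$ and changes $\alpha_{m+1}$ by $-\dd\gamma_{m+1}$. We do this for $m=0,\dots,p-2$.

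(b) Treat the $\dd x_i$ and $\dd y_i$ as generators of a single exterior algebra. Let $s$ be the derivation that replaces $\dd y_i$ by $\dd x_i$. Its adjoint $s^*$ replaces $\dd x_i$ by $\dd y_i$. Put $\partial'=\sum_i\dd y_i\wedge\partial/\partial z_i$, and let $\iota_z$ act on the $\dd y_i$. Then
\[
\partial\iota_z+\iota_z\partial=s,\qquad s^*\partial-\partial s^*=\partial' .
\]
On forms of bidegree $(k,k)$ and of degree $p$ in $z$, we also have $ss^*=s^*s$ and $\partial'\iota_z+\iota_z\partial'=p+k$. Now let $\partial\xi=\iota_z\xi=0$. These identities give in turn $s\xi=0$, $s^*\xi=0$, $\partial'\xi=0$ and $\xi=0$.
\end{proof}

We need three results of Costabel and McIntosh~\cite[Theorem 1.1 and Section 4]{CM}.
\begin{itemize}
\item[(CM1)] On a bounded Lipschitz domain there are operators $\mathcal R$ and $\mathcal K$ on differential forms with $\dd\mathcal R+\mathcal R\dd=\id-\mathcal K$. For every real $t$, the maps $\mathcal R:H^t\to H^{t+1}$ and $\mathcal K:H^t\to C^\infty(\overline\Omega)$ are continuous.
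\item[(CM2)] On such a domain, $\dd H^{t+1}$ has finite codimension in the closed forms of class $H^t$. In particular it is a closed subspace.
\item[(CM3)] A closed $L_2$ form on $\R^d$ of degree $k$, $1\le k<d$, that is supported in the unit ball has an $H^1$ potential supported in that ball, with a corresponding norm bound.
\end{itemize}

\begin{lemma}\label{lem:pot}
Let $2\le k\le d$, and let $\omega$ be a reduced $\cL$-valued $k$-form that is the derivative of a smooth form on $\overline\Omega$. Then $\omega=\dd\alpha$, where $\alpha$ is reduced, $\partial\alpha_{p-1}=0$, and
\[
\|\alpha_{p-1}\|_{t+1}+\|\alpha_p\|_t\lesssim\|\omega_{p-1}\|_t,\qquad t=0,\dots,d+1 .
\]
\end{lemma}

\begin{proof}
Since $\dd\omega=0$, we have $\partial\omega_p=\dd\omega_{p-1}$. By Lemma~\ref{lem:alg}(b), $\|\omega_p\|_{t-1}\lesssim\|\omega_{p-1}\|_t$. Starting from $\alpha_{p+1}=0$, define
\[
g_m=\omega_m+\partial\alpha_{m+1},\qquad\alpha_m=\mathcal Rg_m,\qquad m=p,\dots,0 .
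\]
By (CM1), $\alpha$ is smooth and
\begin{equation}\label{eq:ladder}
\|\alpha_m\|_{t+p-m}\lesssim\|\omega_{p-1}\|_t,\qquad 0\le t\le d+1 .
\end{equation}
The residual $\rho=\omega-\dd\alpha$ has components $\rho_m=g_m-\dd\mathcal Rg_m$. It is closed, so $\dd g_m=\dd\rho_m=\partial\rho_{m+1}$, and therefore
\[
\rho_m=\mathcal Kg_m+\mathcal R\partial\rho_{m+1}.
\]
By downward induction, each Sobolev norm of $\rho$ is $\lesssim\|\omega_{p-1}\|_0$. Moreover $\rho$ is exact. Applying (CM2) in a fixed basis of $\cL$, we find $\alpha'$ with $\dd\alpha'=\rho$ and $\|\alpha'\|_{d+1+p}\lesssim\|\omega_{p-1}\|_0$. After adding $\alpha'$ to $\alpha$, we have $\dd\alpha=\omega$, and~\eqref{eq:ladder} still holds.

Because $k-1\ge1$, Lemma~\ref{lem:alg}(a) applies to $\alpha$. It makes $\alpha$ reduced and preserves~\eqref{eq:ladder}. Finally, $\partial\alpha_{p-1}=-\omega_{p-2}=0$ if $p\ge2$, and $\partial\alpha_0=0$ always holds.
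\end{proof}

\subsection{The auxiliary space}
Let $k\ge2$ and put
\[
E=\{e\in\Lambda^{k-1}\otimes\cL_{p-1}:\ \partial e=0\},\qquad\mu=p+2k-2 .
\]
The dimension $n_E$ of $E$ depends only on $d$, $k$ and $p$, and it is zero if $k>d$. For an $E$-valued function $v$, let $Jv$ be the $(k-1)$-form whose only nonzero component is $(Jv)_{p-1}=h^{-\mu}v$. For $w\in V_1\otimes E$ define the transfer operator
\begin{equation}\label{eq:P}
Pw=Gc^w\in W,\qquad c^w_\sigma=\int_\sigma J\big(w(x_\sigma)\big),\quad\dim\sigma=k-1,
\end{equation}
where $w(x_\sigma)$ is regarded as a constant function. The matrix of $P$ is sparse, and its entries are integrals of polynomials over simplices.

We have $|c_\sigma^w|_{x_\sigma}\lesssim|w(x_\sigma)|$. If $w$ is constant, then $Jw$ is closed by~\eqref{eq:twist}, so $\delta c^w=0$. Subtracting a constant on each element, we obtain
\begin{equation}\label{eq:Pbound}
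\|Pw\|\lesssim\|w\|_0,\qquad\|\Pi Pw\|_0\lesssim\|\delta c^w\|\lesssim h\|w\|_1 .
\end{equation}

Let $\cI$ denote integration of forms over simplices, and let $\cW_0$ be the Whitney map from cochains to forms. We also need the smooth Whitney map $\cW$ (compare~\cite{Do}), in which the $\phi_i$ are replaced by a smooth partition of unity $\rho_i\ge0$. We require that $\rho_i=0$ wherever $\phi_i=0$, and that $|\nabla^t\rho_i|\le C_th^{-t}$. To obtain the $\rho_i$, mollify at scale $ch$ the indicator of the $ch$-neighborhood of $\{\phi_i\ge1/(d+1)\}$, and normalize. A small $c$ independent of $h$ will do, since $\phi_i$ has Lipschitz constant $O(h^{-1})$ on $\overline\Omega$. The map $x\mapsto\sum_i\rho_i(x)x_i$ sends every closed simplex into itself, so it has degree one on each of them, and $\cW c$ is the pullback of $\cW_0c$ under this map. Hence $\dd\cW=\cW\delta$ and $\cI\cW=\id$.

\begin{proposition}\label{prop:dec}
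Let $k\ge2$. For every $q\in W$ there are $w\in V_1\otimes E$ and $r\in W$ such that
\[
q-Pw-r\in\ker\Pi,\qquad h\|w\|_1+\|r\|\lesssim\|\Pi q\|_0 .
\]
\end{proposition}

\begin{proof}
Put $\epsilon=\|\Pi q\|_0$. By~\eqref{eq:equiv} it is enough to decompose $Gc$, where $\|\delta c\|\lesssim\epsilon$. If $k>d$, then $c=0$. So let $k\le d$.

For an $\cL$-valued $j$-form $\alpha$, write $\alpha=O(\epsilon)$ if
\[
h^{m+j+k+t}\|\alpha_m\|_t\lesssim\epsilon\qquad\text{for all $m$ and }0\le t\le d+1 .
\]
The scaled Sobolev inequality
\begin{equation}\label{eq:sob}
\sum_Th^d\|f\|^2_{L_\infty(T)}\lesssim\sum_{t=0}^dh^{2t}\|f\|_t^2
\end{equation}
shows that in this case $\|\cI\alpha\|\lesssim\epsilon$.

The form $\omega=\cW\delta c=\dd\cW c$ satisfies these bounds for every fixed $t$. Lemma~\ref{lem:alg}(a) gives a smooth $\gamma=O(\epsilon)$ such that $\omega-\dd\gamma$ is reduced and is $O(\epsilon)$. Let $\alpha$ be the potential of $\omega-\dd\gamma$ given by Lemma~\ref{lem:pot}, and put $v=h^\mu\alpha_{p-1}$. Then $v$ takes values in $E$, and
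\[
\alpha-Jv=O(\epsilon),\qquad h^{t+1}\|v\|_{t+1}\lesssim\epsilon\quad(0\le t\le d+1).
\]
Let $w\in V_1\otimes E$ be the nodal interpolant of $v$. Applying~\eqref{eq:sob} to $\nabla v$, we get
\[
h\|w\|_1\lesssim\epsilon,\qquad\|\cI Jv-c^w\|\lesssim\epsilon .
\]
Hence $c'=\cI(\gamma+\alpha)-c^w$ satisfies $\|c'\|\lesssim\epsilon$. By Stokes' theorem, $\delta(c^w+c')=\cI\omega=\delta c$. Since $\Pi G=G\delta$, it follows that $Gc-Pw-Gc'\in\ker\Pi$, and we take $r=Gc'$.
\end{proof}

\begin{lemma}[Auxiliary Space Lemma~\cite{Ne,Xu}]\label{lem:aux}
Let $\widetilde V$ and $V$ be finite dimensional inner product spaces with Riesz maps $\widetilde A$ and $A$. Suppose that $\widetilde\Pi:\widetilde V\to V$ has norm at most $c_1$, and that each $v\in V$ has a preimage of norm at most $c_0\|v\|$. Then the spectrum of $\widetilde\Pi\widetilde A^{-1}\widetilde\Pi^*A$ lies in $[c_0^{-2},c_1^2]$.
\end{lemma}

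Fix a basis $e_1,\dots,e_{n_E}$ of $E$. For a scalar function $w\in V_1$ put $P_\nu w=P(we_\nu)$, and let $P_0w=w\otimes1\in W$, so that $\Pi P_0w=w$. Let $\mathbf P_\nu$ be the corresponding matrices. Let $\mathbf A_1$ be the $H^1$ Gram matrix of the hat functions, and let $\mathbf B_1$ be any symmetric matrix that is uniformly spectrally equivalent to $\mathbf A_1^{-1}$. The preconditioner is
\[
\mathbf B=h^{2-d}\,\mathbf I+\sum_{\nu=0}^{n_E}\mathbf P_\nu\mathbf B_1\mathbf P_\nu^T .
\]
Apart from $n_E+1$ applications of $\mathbf B_1$, its cost is proportional to the number of unknowns.

\begin{theorem}\label{thm:prec}
In the polynomial case with $\Gamma=\emptyset$ on quasi-uniform meshes, for all $k\ge2$ and $p\ge1$,
\[
\kappa(\mathbf A)\eqsim h^{-2},\qquad\kappa(\mathbf B\mathbf A)\lesssim1 .
\]
\end{theorem}

\begin{proof}
Let $u=\Pi q$, and let $w_0\in V_1$ be its nodal interpolant. Since $u\in V_{k+p}$, scaling gives $\|w_0\|_1+h^{-1}\|u-w_0\|_0\lesssim\|u\|_1$. Proposition~\ref{prop:dec}, applied to $q-P_0w_0$, yields
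\begin{equation}\label{eq:stable}
u=\Pi\Big(r+\sum_{\nu=0}^{n_E}P_\nu w_\nu\Big),\qquad
h^{-2}\|r\|^2+\sum_{\nu=0}^{n_E}\|w_\nu\|_1^2\lesssim\|u\|_1^2 .
\end{equation}
Conversely, for arbitrary $r$ and $w_\nu$, the function $u$ defined by this formula satisfies the reverse inequality, by~\eqref{eq:Pbound} and the inverse inequality. Apply Lemma~\ref{lem:aux} with $V=V^G$ in the $H^1$ norm and $\widetilde V=W\times V_1^{n_E+1}$. The operator in that lemma is $\Pi\mathbf B\Pi^*A$, whose eigenvalues are the nonzero eigenvalues of $\mathbf B\Pi^*A\Pi=\mathbf B\mathbf A$. This proves the second assertion.

From~\eqref{eq:stable} and~\eqref{eq:Pbound} we also get $\dist(q,\ker\Pi)\lesssim\|u\|_1$. For $u=1$ we have $\dist(q,\ker\Pi)\gtrsim\|u\|_0=\|u\|_1$. The first assertion now follows from~\eqref{eq:kappa}.
\end{proof}

\subsection{The mass matrix and local bases}

\begin{theorem}\label{thm:mass}
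In the polynomial case with $\Gamma=\emptyset$ on quasi-uniform meshes, the following hold for every $p\ge1$.
\begin{itemize}
\item[(a)] $\kappa(\mathbf M)\eqsim h^{-2}$ if $2\le k\le d$, and $\kappa(\mathbf M)\eqsim1$ if $k>d$.
\item[(b)] If $k\ge d$, then $V^G=V_{k+p}$.
\item[(c)] Let $1\le k<d$. Take any finite spanning set of $V^G$ whose members have supports of diameter at most $C_0h$, with any scaling. Its $L_2$ Gram matrix satisfies $\kappa\gtrsim h^{-2}$, with a constant that also depends on $C_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:dec} gives $\dist(q,\ker\Pi)\lesssim h^{-1}\|\Pi q\|_0$, and the factor $h^{-1}$ is absent when $E=0$. This proves the upper bounds.

For the lower bound, let $1\le k\le d$. We may assume that $h$ is small. For $\xi\in\Lambda^k\otimes\cL_{p-1}$, let $[\xi]$ be the coefficient of
\[
e_*=z_1^{p-1}\,\dd x_1\wedge\dots\wedge\dd x_k\otimes\dd y_1\wedge\dots\wedge\dd y_k .
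\]
If $b\in\cL_p$, the condition $\iota_zb=0$ forces the coefficient of $\dd y_1\wedge\dots\wedge\dd y_k$ in $b$ to vanish on the subspace $z_{k+1}=\dots=z_d=0$. Its derivatives in $z_1,\dots,z_k$ then vanish there too. Therefore $[\partial\xi]=0$ for all $\xi\in\Lambda^{k-1}\otimes\cL_p$.

Fix $\chi\in C_0^\infty(\Omega)$ with integral one. For an $\cL$-valued $k$-form $\omega$ and for $u\in V^G$, put
\[
\vartheta(\omega)=h^{\mu+1}\int_\Omega\chi\,[\omega_{p-1}],\qquad\Theta(u)=\vartheta(\cW_0\Phi u),
\]
where again $\mu=p+2k-2$. By~\eqref{eq:twist} and integration by parts,
\begin{equation}\label{eq:theta}
|\vartheta(\dd\alpha)|\lesssim h\int_\Omega h^\mu|\alpha_{p-1}| .
\end{equation}
In particular $|\vartheta(\cW_0\delta c)|\lesssim h\|c\|$, and~\eqref{eq:h1} gives $|\Theta(\Pi q)|\lesssim h\|q\|$.

Let $\eta$ be the form whose only component is $\eta_{p-1}=h^{-\mu-1}e_*$. Since $\partial e_*=0$, it is closed on $\R^d$, hence exact. So $u_*=G\cI\eta$ belongs to $V^G$, and $\|u_*\|_0\lesssim\|\cI\eta\|\lesssim1$. The values of $\eta$ lie in $\cP_{p-1}\Lambda^k$, where the part of degree $p-1$ does not depend on the base point. As $\cW_0\cI$ reproduces constant forms, $\vartheta(\cW_0\cI\eta)=1$. By~\eqref{eq:h3},
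\begin{equation}\label{eq:ustar}
\Theta(u_*)=1+\vartheta(\cW_0\delta K_2\cI\eta)=1+O(h).
\end{equation}
Thus every $q$ with $\Pi q=u_*$ has $\|q\|\gtrsim h^{-1}$, and~\eqref{eq:kappa} gives $\kappa(\mathbf M)\gtrsim h^{-2}$.

(b) It suffices to show that the products $\cP_1V_j$ span $V_{j+1}$ for $j\ge d$. Let $\phi^\alpha$ have degree $j+1$ and support $\tau$, and suppose that $\alpha_i\ge2$. Choose $g\in\cP_1$ equal to one at $x_i$ and to zero at the other vertices of $\tau$. Then $g\,\phi^\alpha/\phi_i$ is the sum of $\phi^\alpha$ and a combination of monomials with larger support. So, modulo $\cP_1V_j$, the space $V_{j+1}$ is spanned by square-free monomials.

For $j>d$ there are no such monomials, and for $j=d$ they are the element bubbles $\phi_T$. Let $\tau$ be a $(d-1)$-simplex, and let $0\ne g\in\cP_1$ vanish on $\tau$. Then $g\phi_\tau$ is a combination, with nonzero coefficients, of the bubbles of the one or two elements that contain $\tau$. Starting at the boundary and passing from neighbor to neighbor, we obtain every bubble.

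(c) Let $u\in V^G$ have support of diameter $O(h)$. The form $\omega=\cW_0\Phi u$ is closed by~\eqref{eq:h1}, and it is supported in a ball $B$ of radius $O(h)$. If $B$ misses the support of $\chi$, then $\Theta(u)=0$. Otherwise $\overline B\subset\Omega$ for small $h$. In that case we rescale $x$ and $y$ about the center of $B$ and apply (CM3). This gives $\omega=\dd\alpha$, where $\alpha$ is supported in $B$ and $h^\mu\|\alpha_{p-1}\|_0\lesssim\|\Phi u\|\lesssim\|u\|_0$. By~\eqref{eq:theta},
\[
|\Theta(u)|\lesssim h^{1+d/2}\|u\|_0 .
\]
Now expand $u_*$ in the given spanning set, with a coefficient vector $\mathbf a$ such that $\lambda_{\min}|\mathbf a|^2\le\|u_*\|_0^2$. Group the terms into $O(h^{-d})$ functions $u_i$, each with support of diameter $O(h)$. Then $\sum_i\|u_i\|_0^2\le\lambda_{\max}|\mathbf a|^2\lesssim\kappa$. By~\eqref{eq:ustar} and the Cauchy--Schwarz inequality,
\[
1\lesssim\sum_i|\Theta(u_i)|\lesssim h\,\kappa^{1/2}.\qedhere
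\]
\end{proof}

\section{Examples}

In all examples $\Gamma=\emptyset$.

{\bf Example 1.} For linear enrichment, Corollary~\ref{cor:poly} gives the rank deficiencies in Table~\ref{tab:rank}. The first column is the dimension of the rigid motions, in agreement with~\cite{CZ}. With a quadratic partition of unity in $\R^3$, each tunnel through the domain carries four dependencies that are not of the evident form.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
&$k=1$&$k=2$&$k=3$\\
\hline\hline
$d=2$&$3$&$3f_0+b_1-1$&$2f_0+3f_1$\\
\hline
$d=3$&$6$&$6f_0+4(b_1-1)$&$2f_0+6f_1+b_2-b_1+1$\\
\hline
\end{tabular}
\end{center}
\caption{$\dim\ker\Pi$ for $p=1$ on a mesh with $f_0$ vertices and $f_1$ edges.}\label{tab:rank}
\end{table}

{\bf Example 2.} In the plane let $\zeta=x_1+ix_2=re^{i\theta}$, on a domain that carries a branch of $\theta$. Take the standard space of any degree, and multiply the four crack tip functions
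\[
\sqrt r\cos\tfrac\theta2,\quad\sqrt r\sin\tfrac\theta2,\quad\sqrt r\cos\tfrac\theta2\sin\theta,\quad\sqrt r\sin\tfrac\theta2\sin\theta
\]
by the partition of unity of degree $k$. Up to sign, these are the real and imaginary parts of $\zeta^{1/2}$ and $x_2\zeta^{-1/2}$. A relation has the form
\[
g_0+\operatorname{Re}\big[(g_1\zeta+g_2x_2)\zeta^{-1/2}\big]=0,
\]
with a real polynomial $g_0$ and complex polynomials $g_1,g_2$. The functions $1$, $\zeta^{-1/2}$ and $\bar\zeta^{-1/2}$ are independent over the rational functions. So $g_0=0$, and $(g_1,g_2)$ is a polynomial multiple of $(x_2,-\zeta)$. Hence $Z\cong S(k-1)^2$, and the rank deficiency is exactly $2\dim V_{k-1}$. This is $2$ for $k=1$ and $2f_0$ for $k=2$.

{\bf Example 3.} Let $d=k=2$ and $p=1$. Then $\cL\cong\R$, $E\cong\R^2$, and $\delta:C^1\to C^2$ is the curl on edge elements. Formula~\eqref{eq:P} becomes
\[
(Pw)(x,y)=h^{-3}\sum_{\sigma=(i<j)}\langle w(x_\sigma),x_j-x_i\rangle\,\phi_i(x)\phi_j(x)\det(x_j-y,\,x_i-y).
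\]
On each triangle $T$ we find $\Pi Pw=-2h^{-3}|T|^2(\operatorname{curl}w)\,\phi_T$. The strain in the equivalence of~\cite{BC} is thus replaced by the curl.

{\bf Example 4.} The hypothesis $k\ge2$ is needed for $\kappa(\mathbf A)\eqsim h^{-2}$ whenever $p\ge2$. Let $k=1$, and let $v$ range over a fixed space of polynomial vector fields of dimension $\ell_1+1$. Let $q_i$ be the Taylor polynomial of degree $p$ of $\langle v(y),y-x_i\rangle$ at $x_i$. Since $\sum_i\phi_i(x)(x-x_i)=0$, we have $\|\Pi q\|_0\lesssim h^{p+1}\|v\|_0$, while $\|q\|\gtrsim h\|v\|_0$ for small $h$. The kernel has dimension $\ell_1$. The inverse inequality and the min--max principle therefore give $\kappa(\mathbf A)\gtrsim h^{-2p}$.

\section{Concluding remarks}

For analytic enrichments used on a common Lipschitz polyhedron, we have computed the rank deficiency of the GFEM on every simplicial mesh and for Lagrange partitions of unity of every degree. For complete polynomial enrichment on quasi-uniform meshes with natural boundary conditions, a quantitative form of the same argument gives sharp condition numbers and a uniform preconditioner when $k\ge2$. The estimates are not uniform in $k$ and $p$, and they do not cover nonpolynomial enrichments.

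\end{document}
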